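\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bV}{\overline{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\softplus}{Softplus}

\title{CompeteSMoE Revisited -- A Short Proof of the\\ Statistical Guarantee via a Single Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Routing by competition weights the experts of a mixture by their own responses. Its statistical guarantee, due to Nguyen et al.\ (2025), bounds a Voronoi loss between mixing measures by the total variation distance between their densities. However, the original argument is long, and the statement is false without some qualification. In this work, we give a short, self-contained proof. A single kernel makes the problem linear, an exact Taylor identity treats the local and global parts together, and the coefficients of one polynomial finish the argument. After making normalization and identifiability explicit, we obtain the same inequality and the same estimation rate outside an explicit family of exceptional configurations. Furthermore, we show that this exception cannot be narrowed when the true parameters are interior and the experts have bounded second derivatives. The same proof covers linear experts, which previously had a separate analysis.
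\end{abstract}

\section{Introduction}

A mixture of experts (MoE) combines several models through input-dependent weights~\cite{jacobs}, and its sparse variant is a standard way to enlarge language models~\cite{shazeer}. The weights usually come from a separate router. CompeteSMoE~\cite{pham,source} derives them from the outputs of the experts themselves. The main theorem of Nguyen et al.~\cite[Theorem~3.2]{source} supports this design. It states that, in a Gaussian model fitted with too many experts, the total variation distance dominates a Voronoi loss. Maximum likelihood then recovers the experts at rate $n^{-1/2}$ or $n^{-1/4}$, up to logarithms.

The only argument for this theorem that we know of is the original one, and it is laborious. It separates a local part from a global part. The local part splits the density difference into five terms, performs four Taylor expansions, and sorts the result into six families of functions. It then needs one argument to show that some coefficient survives in the limit, and another to show that none does. The latter rests on a linear independence claim that does not hold.

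This work removes most of these steps. Clearing the \emph{fitted} denominator turns the density difference into the integral of a fixed kernel, so the gate needs no expansion of its own. Keeping the Taylor remainder exactly, in polar coordinates, removes the distinctions between near and far atoms and between small and large Voronoi cells. Normalizing by the size of the coefficients makes their survival automatic. Since the second-order coefficients are nonnegative, the mixed derivatives never have to be computed.

Our contributions are as follows. First, we prove the inequality in three short steps, and the accompanying density rate by a union bound. Neither proof imports a result on mixtures or empirical processes. Second, we identify the configurations that must be excluded, and show that some of them satisfy the hypotheses of~\cite{source}. Lastly, we obtain the results for softplus and linear experts as corollaries.

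\section{The Competition Model}

Section~\ref{sec:background} recalls the model, and Section~\ref{sec:scope} explains how the original statement has to be read.

\subsection{Background}\label{sec:background}

An expert $g(x,W)$ receives the score $\softplus(g)=\log(1+e^{g})$, and the scores pass through a softmax. Let $f(\cdot|\mu,\nu)$ be the Gaussian density with mean $\mu$ and variance $\nu$. For $\theta=(W,\nu)$ and a mixing measure $G=\sum_i w_i\delta_{\theta_i}$, the conditional density of $y\in\R$ given $x$ is
\begin{equation}\label{eq:model}
p_G(y|x):=\frac{\int F\,dG}{\int h\,dG},\qquad
h(\theta):=1+e^{g(x,W)},\qquad
F(\theta):=h(\theta)\,f(y|g(x,W),\nu).
\end{equation}
We suppress the dependence of $h$ and $F$ on $(x,y)$. Throughout, $\sigma(t):=1/(1+e^{-t})$, the symbol $\nabla$ acts on $W$, and $\partial_u$ is the derivative in $\theta$ along a vector $u$.

\subsection{Scope of the Original Statement}\label{sec:scope}

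\textbf{Weights.} The model is displayed in~\cite{source} with unit weights, whereas the loss and the proof carry weights $\exp(c_i)$. We allow arbitrary weights $w_i=\exp(c_i)$. Their scale must be fixed because $p_{2G}=p_G$, so we take them to sum to one. Corollary~\ref{cor:unit} settles the reading with unit weights.

\medskip\noindent
\textbf{Independence.} The hypothesis of~\cite{source} is the following condition, which we read with $u\le v$ since the list would otherwise contain repetitions:
\begin{itemize}
\item[(I)] For every $W$, the functions $\frac{\partial g}{\partial W^{(u)}}$, $\frac{\partial^2 g}{\partial W^{(u)}\partial W^{(v)}}$ and $\frac{\partial g}{\partial W^{(u)}}\frac{\partial g}{\partial W^{(v)}}$ of $X$ are linearly independent.
\end{itemize}
The original proof also treats certain functions $H_j$, which are multiples of the true density, as linearly independent of the Gaussian components of that density. They are not, and Example~\ref{ex:counter} shows that the inequality can fail under (I) even in a normalized, identifiable model. This is why Theorem~\ref{thm:main} has an exceptional case.

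\medskip\noindent
\textbf{Identifiability.} The original proof takes for granted that the true Gaussian components are distinct for almost every input, and that the true density determines its mixing measure. Some such assumption is unavoidable: $\sin(x+W)$ satisfies (I) for a uniform input, yet $W$ and $W+2\pi$ give the same expert. We state it below as (A3).

\section{Statistical Guarantee of the Competition Mechanism}

\textbf{Problem setting.} Let $\Theta\subset\R^{d_2}\times(0,\infty)$ be compact, and let $\cG_N(\Theta)$ be the set of probability measures $\sum_{i=1}^{N'}w_i\delta_{\theta_i}$ with $N'\le N$, $w_i>0$ and $\theta_i\in\Theta$. The data are $n$ independent copies of $(X,Y)$, where $X$ lies in a bounded subset of $\R^{d_1}$ and $Y$ has conditional density $p_{G_*}$. The measure $G_*=\sum_{j=1}^{N^*}w_j^*\delta_{\theta_j^*}\in\cG_N(\Theta)$ has distinct atoms $\theta_j^*=(W_j^*,\nu_j^*)$. We write $g_j,\nabla g_j,\nabla^2g_j$ for the values at $(X,W_j^*)$, set $\sigma_j:=\sigma(g_j)$, and assume the following.
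\begin{itemize}
\item[(A1)] The expert $g$ is twice differentiable in $W$. On $\Theta$, it is bounded and Lipschitz in $W$, uniformly in $x$.
\item[(A2)] For each $j$, if $v^\top\nabla g_j=0$ almost surely, then $v=0$.
\item[(A3)] The pairs $(g_j,\nu_j^*)$ are almost surely distinct. If $(W,\nu)\in\Theta$ is not a true atom, then $(g(X,W),\nu)$ differs from all these pairs with positive probability.
\end{itemize}
Assumption (A1) is the regularity used in~\cite{source}, and (A2) is the first-order part of (I). The second half of (A3) may be replaced by the identifiability and the non-vanishing weights on which the original proof relies; see Corollary~\ref{cor:unit}(b). We abbreviate the expected total variation distance as
\[
\bV(G):=\frac12\,\mathbb{E}_X\int|p_G(y|X)-p_{G_*}(y|X)|\,dy .
\]
Implied constants may depend on $G_*$, $N$, $\Theta$, $g$ and the law of $X$.

\medskip\noindent
\textbf{Maximum likelihood estimation.} Let $\widehat G_n$ maximize the likelihood over $\cG_N(\Theta)$, or over any subclass containing $G_*$. The next result is~\cite[Proposition~3.1]{source}, which we prove directly in Appendix~\ref{app:density}.

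\begin{proposition}\label{prop:density}
Under \textup{(A1)}, we have $\bV(\widehat G_n)=\cO_P(\sqrt{\log(n)/n})$.
\end{proposition}

\noindent
\textbf{Voronoi loss.} Assign each atom of $G$ to a nearest true atom, and let $\cC_j$ be the set of indices assigned to $\theta_j^*$. The loss of~\cite{source}, modeled on that of Manole and Ho~\cite{manole}, is
\begin{align*}
\cL_1(G,G_*):=\sum_{j=1}^{N^*}\Big|\sum_{i\in\cC_j}w_i-w_j^*\Big|
&+\sum_{j:|\cC_j|=1}\sum_{i\in\cC_j}w_i\big[\|W_i-W_j^*\|+|\nu_i-\nu_j^*|\big]\\
&+\sum_{j:|\cC_j|>1}\sum_{i\in\cC_j}w_i\big[\|W_i-W_j^*\|^2+|\nu_i-\nu_j^*|^2\big].
\end{align*}

\noindent
\textbf{Exceptional configurations.} Splitting an expert changes the variance, the mean and the gating weight of its component. In special cases, all three changes can be cancelled at every input. We call $G_*$ \emph{exceptional} if there are numbers $a_j,q_j$, vectors $v_j$, positive semidefinite matrices $M_j$ and a function $\lambda$, with some $q_j>0$ and $\sum_j\rank M_j\le N-N^*$, such that almost surely, for all $j$,
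\begin{equation}\label{eq:system}
\begin{gathered}
\nabla g_j^\top M_j\nabla g_j=q_j,\qquad
v_j^\top\nabla g_j+\tfrac12\tr(M_j\nabla^2g_j)=-q_j\sigma_j,\\
a_j+q_j\sigma_j\big(\tfrac12-\sigma_j\big)=w_j^*\lambda(X).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)}. Unless $G_*$ is exceptional,
\begin{equation}\label{eq:main}
\bV(G)\gtrsim\cL_1(G,G_*)\qquad\text{for all }G\in\cG_N(\Theta),
\end{equation}
and consequently $\cL_1(\widehat G_n,G_*)=\cO_P(\sqrt{\log(n)/n})$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. We add three comments.

\medskip\noindent
\emph{(i) Strength of the result.} The loss, the range of $N$ and the rate are those of~\cite{source}, and the fitted weights may be arbitrarily small. For interior true atoms and bounded $\nabla^2g$, Proposition~\ref{prop:sharp} shows that \eqref{eq:main} fails at every exceptional $G_*$. In that setting, under (A1)--(A3), the theorem therefore proves the inequality in every case in which it is true.

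\medskip\noindent
\emph{(ii) Excluding the exception.} The first equation of \eqref{eq:system} requires a quadratic form in $\nabla g_j$ to be a nonzero constant. Adding the constant function to the list in (I) thus rules out the exception. It is also absent when $N=N^*$, and for the softplus and linear experts considered in~\cite{source} whenever the true experts are non-constant and $X$ has a density (Corollary~\ref{cor:examples}).

\medskip\noindent
\emph{(iii) Rates for the experts.} Up to logarithms, a fitted atom that is alone in its cell has error $\cO_P(n^{-1/2})$, and any atom whose weight stays bounded below has error $\cO_P(n^{-1/4})$. By (A1), the expert functions inherit these rates.

\section{Related Work}

\subsection{Mixture of Experts}

Pham et al.~\cite{pham} analyzed a top-$K$ competition gate with a known number of experts under first-order independence, and~\cite{source} turned to the over-specified model. For input-free gates, Ho, Yang and Jordan~\cite{hyj} introduced algebraic independence of experts, and the sufficient condition in comment (ii) is of their type. Clearing a softmax denominator is a familiar step~\cite{demystifying,source}. Those works use the true denominator, which leaves the varying density $p_G$ inside the expansion. Recently, Zhang and Zhang~\cite{zhang} showed that replicating experts defeats some inverse bounds for standard softmax gates, and Nguyen et al.~\cite{sparse} obtained separation-dependent bounds when the variance and the number of experts are known. In contrast, we consider the competition gate with both unknown.

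\subsection{Geometry of Finite Mixtures}

Inverse bounds by Taylor expansion and compactness were developed by Chen~\cite{chen} and Nguyen~\cite{xlnguyen}, and refined to Voronoi losses in~\cite{manole}. The closest precedent for our method is the local geometry theorem of Gassiat and van Handel~\cite{gvh} for location mixtures, which builds on~\cite{dcg}. From it we borrow the ideas of normalizing by local moments and of retaining the positivity of the second-order terms in the limit. The cancellation of a split in the mean by a decrease in the variance is well known~\cite{honguyen}. Our tail argument for Gaussian independence is Teicher's~\cite{teicher}, and the likelihood argument is a standard one in the style of~\cite{wongshen}. What we add is the short reduction for the competition gate and the criterion \eqref{eq:system}.

\section{Conclusion}

The guarantee for competition routing follows from one exact identity and one passage to the limit. The same computation shows where the original statement must be restricted. As in~\cite{source}, compactness gives no explicit constant. We also leave open the correct rates at exceptional configurations, and the validity of \eqref{eq:main} at those not covered by Proposition~\ref{prop:sharp}.

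\appendix
\bigskip
\begin{center}
\textbf{\Large Supplement to ``CompeteSMoE Revisited''}
\end{center}

\section{Additional Theoretical Results}

The proof of Theorem~\ref{thm:main} uses nothing from this appendix. We begin with its converse.

\begin{proposition}\label{prop:sharp}
Assume \textup{(A1)}, that $\nabla^2g$ is bounded on $\Theta$ uniformly in $x$, and that the true atoms are interior to $\Theta$. If $G_*$ is exceptional, then \eqref{eq:main} fails.
\end{proposition}

\begin{example}\label{ex:counter}
Let $X$ be uniform on $[-2,-1]\cup[1,2]$, and take
\[
g(x,W)=x+\sgn(x)W-\sigma(x)W^2,\quad \Theta=[-\tfrac12,\tfrac12]\times[\tfrac12,2],\quad G_*=\delta_{(0,1)},\quad N=2.
\]
On each of the two intervals, $\alpha_1\nabla g+\alpha_2\nabla^2g+\alpha_3(\nabla g)^2$ is a polynomial in $\sigma(x)$, with constant term $\pm\alpha_1+\alpha_3$. If it vanishes, then $\alpha_1=\alpha_3=0$, and hence $\alpha_2=0$. So (I) holds for every $W\in\R$. Moreover, $g$ is nonzero and strictly monotone in $W$ on $\Theta$, and (A1)--(A3) hold. Yet $M_1=q_1=1$ and $v_1=a_1=0$ solve \eqref{eq:system}, whose last equation merely defines $\lambda$. The inequality fails along $\frac12\delta_{(t,1-t^2)}+\frac12\delta_{(-t,1-t^2)}$ as $t\to0$.
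\end{example}

Next, we treat the two families of experts discussed in~\cite{source}. Neither satisfies (I), since each is linear in at least one parameter. The linear case below is Theorem~K.1 of that paper, with a necessary restriction on the slopes.

\begin{corollary}\label{cor:examples}
Let $X$ have a Lebesgue density, and let $g=\alpha\softplus(\beta^\top x+\gamma)$ or $g=\beta^\top x+\gamma$. If no true expert is constant in $x$, then both conclusions of Theorem~\ref{thm:main} hold. In the linear case with $N>N^*$, a zero true slope makes $G_*$ exceptional.
\end{corollary}

Finally, we cover the other readings of the original statement.

\begin{corollary}\label{cor:unit}
\textup{(a)} Assume \textup{(A1)--(A3)}, and let all weights of $G$ and $G_*$ equal one. If $N<2N^*$, then both conclusions of Theorem~\ref{thm:main} hold with no exception. If $N\ge2N^*$, then \eqref{eq:main} is false.

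\textup{(b)} On a subclass of $\cG_N(\Theta)$ that contains $G_*$ and has weights bounded away from zero, Theorem~\ref{thm:main} remains true if the second half of \textup{(A3)} is replaced by the assumption that $G_*$ is the only zero of $\bV$ in $\cG_N(\Theta)$.
\end{corollary}

\section{Proof of Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use one elementary fact, which we call \emph{Gaussian independence}: if a finite sum $\sum_kP_k(y)f(y|\mu_k,\nu_k)$ vanishes for almost every $y$, where the $P_k$ are polynomials and the pairs $(\mu_k,\nu_k)$ are distinct, then every $P_k$ is zero. Otherwise, the nonzero term with the lexicographically largest $(\nu_k,\mu_k)$ would dominate the others as $y\to+\infty$.

\medskip\noindent
\textbf{Step 1: An exact identity.} The kernel
\[
K(\theta):=F(\theta)-h(\theta)\,p_{G_*}
\]
satisfies $\int K\,dG=(p_G-p_{G_*})\int h\,dG$. In particular, $\int K\,dG_*=0$. For $i\in\cC_j$, write $\theta_i=\theta_j^*+r_iu_i$ with $r_i\ge0$ and $\|u_i\|=1$, and put
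\[
a_j:=\sum_{i\in\cC_j}w_i-w_j^*,\qquad b_j:=\sum_{i\in\cC_j}w_ir_iu_i,\qquad m_i:=w_ir_i^2 .
\]
Since $\|b_j\|=w_ir_i$ when $\cC_j=\{i\}$, we have\footnote{In~\cite{source}, a tied atom is listed in every nearest cell. Such an atom has $r_i$ bounded below, so $w_i\lesssim m_i$, and this convention changes only the constant in \eqref{eq:D}.}
\begin{equation}\label{eq:D}
\cL_1(G,G_*)\le\sqrt2\,D,\qquad D:=\sum_j\big(|a_j|+\|b_j\|\big)+\sum_im_i .
\end{equation}
Define
\[
R_j(r,u):=\frac{K(\theta_j^*+ru)-K(\theta_j^*)-r\,\partial_uK(\theta_j^*)}{r^2}\quad(r>0),\qquad
R_j(0,u):=\tfrac12\partial_u^2K(\theta_j^*).
\]
By Taylor's theorem, $R_j$ is continuous in $(r,u)$ for each $(x,y)$. Substituting these definitions into $\int K\,d(G-G_*)$ gives, for every $G$,
\begin{equation}\label{eq:identity}
(p_G-p_{G_*})\int h\,dG=\sum_j\Big[a_jK(\theta_j^*)+\partial_{b_j}K(\theta_j^*)+\sum_{i\in\cC_j}m_iR_j(r_i,u_i)\Big].
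\end{equation}

\noindent
\textbf{Step 2: Passing to the limit.} Suppose that \eqref{eq:main} fails. By \eqref{eq:D}, some sequence $G^n$ has $D^n>0$ and $\bV(G^n)/D^n\to0$. Along a subsequence, the cells are fixed and the bounded quantities
\[
w_i^n,\quad r_i^n,\quad u_i^n,\quad a_j^n/D^n,\quad b_j^n/D^n,\quad m_i^n/D^n
\]
converge. From now on, $w_i,r_i,u_i,a_j,b_j,m_i$ denote their limits, so that
\begin{equation}\label{eq:norm}
\sum_j\big(|a_j|+\|b_j\|\big)+\sum_im_i=1,\qquad\sum_ja_j=0,\qquad m_i\ge0 .
\end{equation}
Apply \eqref{eq:identity} to $G^n$ and divide by $D^n$. The left side tends to zero in $L^1$ because $h$ is bounded, and the right side converges pointwise. Hence the right side of \eqref{eq:identity}, evaluated at the limits, vanishes for almost every $(x,y)$.

For fixed $x$, this expression consists of polynomial multiples of the true Gaussians, together with the terms $m_ir_i^{-2}F(\theta_j^*+r_iu_i)$ for which $r_i>0$. Such a point $\theta_j^*+r_iu_i$ is not a true atom, since $\theta_j^*$ is a nearest one. By (A3), its Gaussian differs from all the true ones for a set of $x$ of positive probability. There, its total coefficient is a sum of nonnegative terms that includes $m_ir_i^{-2}h(\theta_j^*+r_iu_i)$. Gaussian independence yields
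\begin{equation}\label{eq:far}
m_i=0\quad\text{whenever }r_i>0 .
\end{equation}

\noindent
\textbf{Step 3: Reading the coefficients.} By \eqref{eq:far}, the limiting identity is $\sum_j\Lambda_jK=0$, where
\[
\Lambda_j\phi:=\Big(a_j\phi+\partial_{b_j}\phi+\tfrac12\sum_{i\in\cC_j}m_i\partial_{u_i}^2\phi\Big)(\theta_j^*).
\]
Equivalently, $\sum_j\Lambda_jF=\lambda(x)\sum_jw_j^*F(\theta_j^*)$ with $\lambda:=\sum_j\Lambda_jh\big/\int h\,dG_*$. As $\log F$ is quadratic in $y$, the ratio $P_j:=\Lambda_jF/F(\theta_j^*)$ is a polynomial in $z:=(y-g_j)/\nu_j^*$. By (A3) and Gaussian independence, it is almost surely the constant polynomial $w_j^*\lambda(x)$.

Regard $F$ as a function of $(\mu,\nu)$, where $\mu=g(x,W)$. At $\theta_j^*$, we have
\[
\frac{F_\mu}{F}=z+\sigma_j,\qquad
\frac{F_\nu}{F}=\frac12\Big(z^2-\frac1{\nu_j^*}\Big),\qquad
\frac{F_{\mu\mu}}{F}=z^2-\frac1{\nu_j^*}+2\sigma_jz+\sigma_j .
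\]
Split $u_i=(\xi_i,\eta_i)$ and $b_j=(v_j,-q_j)$ into their $W$ and $\nu$ parts. Since $\partial_u^2F/F=(\partial_u\log F)^2+\partial_u^2\log F$, the coefficient of $z^4$ in $P_j$ is $\frac18\sum_{i\in\cC_j}m_i\eta_i^2$. Therefore $\eta_i=0$ whenever $m_i>0$. With
\[
M_j:=\sum_{i\in\cC_j}m_i\xi_i\xi_i^\top,\qquad
Q_j:=\nabla g_j^\top M_j\nabla g_j,\qquad
A_j:=v_j^\top\nabla g_j+\tfrac12\tr(M_j\nabla^2g_j),
\]
the chain rule now gives $\Lambda_jF=a_jF+A_jF_\mu+\frac12Q_jF_{\mu\mu}-q_jF_\nu$, that is,
\begin{equation}\label{eq:poly}
P_j=\tfrac12(Q_j-q_j)\Big(z^2-\frac1{\nu_j^*}\Big)+(A_j+\sigma_jQ_j)\,z+a_j+\sigma_j\big(A_j+\tfrac12Q_j\big).
\end{equation}
Comparing the coefficients of $z^2$, $z$ and $1$ in $P_j=w_j^*\lambda$ gives the three equations \eqref{eq:system}.

Suppose that every $q_j$ is zero. Then $\sum_{i\in\cC_j}m_i(\xi_i^\top\nabla g_j)^2=0$. Since $\|\xi_i\|=1$ whenever $m_i>0$, (A2) forces every $m_i$ to vanish. The second equation and (A2) then give $v_j=0$, and the third, with $\sum_ja_j=0$, gives $a_j=0$. This contradicts \eqref{eq:norm}, so some $q_j$ is positive.

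It remains to count ranks. Some $m_i$ is positive, so $r_i=0$ by \eqref{eq:far}, and $w_i^n(r_i^n)^2/D^n\to m_i$ forces $D^n\to0$. Consequently, for every $j$,
\[
\sum_{i\in\cC_j}w_i=w_j^*>0,\qquad
\sum_{i\in\cC_j}\sqrt{w_i}\,\sqrt{m_i}\,u_i=\lim_n\frac{b_j^n}{\sqrt{D^n}}=0 .
\]
The vectors $\sqrt{m_i}\,\xi_i$, $i\in\cC_j$, are thus linearly dependent, and $\rank M_j\le|\cC_j|-1$. Summing over $j$ shows that $G_*$ is exceptional. This proves \eqref{eq:main}, and the rate follows from Proposition~\ref{prop:density}. \qed

\subsection{Proofs of the Additional Results}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take a solution of \eqref{eq:system} that makes $G_*$ exceptional. Shifting $\lambda$ by a constant $c$ and each $a_j$ by $cw_j^*$, we may assume $\sum_ja_j=0$. Let $\zeta_j$ be a random vector with mean zero and covariance $M_j/w_j^*$ that takes $1+\rank M_j$ values. A linear image of a uniformly chosen vertex of a regular simplex will do. Put
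\[
G_t:=\sum_j(w_j^*+t^2a_j)\,\mathrm{Law}\big(W_j^*+t\zeta_j+t^2v_j/w_j^*,\ \nu_j^*-t^2q_j/w_j^*\big).
\]
For small $t$, we have $G_t\in\cG_N(\Theta)$, and $\cL_1(G_t,G_*)\gtrsim t^2$ because some $M_j\ne0$. With $P_j$ given by \eqref{eq:poly}, Taylor's theorem and \eqref{eq:system} yield
\[
\int F\,dG_t=\sum_j(w_j^*+t^2P_j)F(\theta_j^*)+E_t=(1+t^2\lambda)\int F\,dG_*+E_t ,
\]
where $E_t=o(t^2)$ pointwise. The derivatives of $F$ up to order two are at most $Ce^{-cy^2}$ near the true atoms, so $\|E_t\|_{L^1}=o(t^2)$ by dominated convergence. Since $\int F\,dy=h$, we get $\int K\,dG_t=E_t-p_{G_*}\int E_t\,dy$. As $h\ge1$, it follows that $\bV(G_t)\le\|E_t\|_{L^1}=o(t^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
Assumption (A1) is clear. All functions involved are analytic in $x$, so an identity that holds with positive probability holds on $\R^{d_1}$.

For linear experts, (A2) and (A3) follow at once. The second equation of \eqref{eq:system} makes $q_j\sigma_j$ affine in $x$, which forces $q_j=0$ when $\beta_j^*\ne0$. If $\beta_j^*=0$, let $e$ be the intercept direction. Then $M_j=ee^\top$, $q_j=1$, $v_j=-\sigma_je$ and $a_j=\sigma_j(\sigma_j-\frac12)$ solve \eqref{eq:system}, with all other unknowns zero.

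For softplus experts, put $s=\beta^\top x+\gamma$. At a true parameter, $\alpha\beta\ne0$ and
\[
\nabla g=\big(\softplus(s),\ \alpha\sigma(s)x,\ \alpha\sigma(s)\big).
\]
The ratio $\softplus(s)/\sigma(s)$ is positive and non-constant, hence not affine, which gives (A2). If an expert with parameters $(\alpha',\beta',\gamma')$ agrees with this one, differentiating in $x$ gives $\alpha'\sigma(s')\beta'=\alpha\sigma(s)\beta$. The two sigmoids are then proportional and both have supremum one, so $s'=s$ and $\alpha'=\alpha$. This gives (A3). Finally, $\nabla g\to0$ along $x=-t\beta$ as $t\to\infty$, so the first equation of \eqref{eq:system} forces $q_j=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unit}]
(a) If $N\ge2N^*$, listing each true atom twice gives $\bV=0$ and $\cL_1=N^*$. Let $N<2N^*$, and let $G$ have $N'$ atoms. For $N'=N^*$, apply Theorem~\ref{thm:main} with $N=N^*$ to the normalized measures. For $N'\ne N^*$, the integer $N^*$ does not divide $N'$, so the normalized measures satisfy $D\ge|a_1|\ge1/(N'N^*)$. Steps 2 and 3 showed that $\bV(G^n)/D^n\to0$ forces $D^n\to0$. Hence $\bV$ is bounded below on these measures, while $\cL_1$ is bounded above. The rate follows from Proposition~\ref{prop:density}.

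(b) The second half of (A3) was used only for \eqref{eq:far}. In Step 2, $D^n$ is bounded, so $\bV(G^n)\to0$ and the limit of $G^n$ must be $G_*$. All limiting weights are positive, so every $r_i$ is zero and \eqref{eq:far} holds trivially.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:density}}\label{app:density}

Fix a $1/n$-net of $\Theta$ with $\cO(n^{d_2+1})$ points. Given $G\in\cG_N(\Theta)$, move each atom to a nearest net point and round each weight \emph{up} to a multiple of $1/n$. Call the result $G'$, and define $p_{G'}$ by \eqref{eq:model}. For $n\ge2$, there are at most $n^{C_0}$ such measures, where $C_0$ is a constant.

By (A1), moving an atom changes $\log F$ by at most $C(1+y^2)/n$. Rounding only increases the numerator in \eqref{eq:model}. The denominator is at least one and changes by $\cO(1/n)$ in total. Therefore, with a larger $C$,
\begin{equation}\label{eq:round}
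p_G\le e^{C(1+y^2)/n}\,p_{G'} .
\end{equation}
In particular, $(p_G-p_{G'})_+\le C(1+y^2)p_G/n$, so $\bV(G)\le\bV(G')+\cO(1/n)$ uniformly in $G$.

Let $L_n(G):=\prod_{k=1}^np_G(Y_k|X_k)/p_{G_*}(Y_k|X_k)$. Since $L_n(\widehat G_n)\ge1$, inequality \eqref{eq:round} gives
\[
L_n(\widehat G_n')\ge\exp\Big(-\frac Cn\sum_{k=1}^n(1+Y_k^2)\Big)\ge\frac1n
\]
with probability tending to one. For a fixed $G'$, put $\rho:=\mathbb{E}_X\int\sqrt{p_{G'}p_{G_*}}\,dy$. The Cauchy--Schwarz inequality, applied to the minimum and the maximum of the two densities, gives $\rho^2\le1-\bV(G')^2$. Markov's inequality for $\sqrt{L_n(G')}$ then yields
\[
\mathbb{P}\big(L_n(G')\ge1/n\big)\le\sqrt n\,\rho^n\le\sqrt n\,e^{-n\bV(G')^2/2}.
\]
By a union bound, $\mathbb{P}\big(\bV(\widehat G_n')>B\sqrt{\log(n)/n}\big)\le n^{C_0+1/2-B^2/2}+o(1)$. This tends to zero for a large constant $B$, which proves the proposition. \qed

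\end{document}
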